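# VEINOTT'S CRITERION FOR DYNAMIC PROGRAMMING WITH HIDDEN STATES

Claude

*Autonomous unpublished manuscript*

**0. Summary.** We study the finite Markov decision problem when the state is seen only through signals. Under two conditions on the transition law, weak communication and a weak form of detectability, three results are obtained. Blackwell's two-term expansion of the optimal discounted return remains valid. For each initial distribution, one policy comes within $\epsilon$ of the best *total* return for all long Cesàro horizons and all discount factors near 1. The condition of Denardo and Miller still characterizes the Veinott-optimal policies. The $\epsilon$ cannot be removed, since Veinott's conjecture is false with two hidden states and positive transition probabilities. Further examples show that neither of the two conditions can be omitted.

**1. Introduction.** Denardo and Miller [5] proved Veinott's conjecture [13] that a finite Markov decision problem has a stationary policy whose total returns, after Cesàro averaging, are in the limit at least those of any other policy. Their decision-maker sees the state. This paper asks what remains true when the state is hidden.

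A system moves among states $1,\dots,N$ at epochs $1,2,\dots$. If decision $k$, taken from a finite set, is made in state $i$, the return is $r(i,k)$. With probability $p(j,y:i,k)$ the system then moves to state $j$ and emits the signal $y$, which belongs to a finite set $Y$. The decision-maker knows these data and the distribution of the initial state, but observes only the signals. Let $r(k)$ be the column vector of returns and $P(k,y)$ the matrix with entries $p(j,y:i,k)$, so that $\sum_yP(k,y)$ is the transition matrix of decision $k$. Distributions are row vectors. They form a simplex $X$ with vertices $e_i$. We write $|x|=\sum_i|x_i|$ for row vectors, and $\|\cdot\|$ for the supremum norm of column vectors and functions.

A policy $\Pi$ assigns a decision to each finite string of signals, including the empty one. The set $Z$ of policies is compact and metrizable in the product topology. For a string $s=y_1\cdots y_n$, of length $|s|=n$, let $\Pi_s$ be the continuation of $\Pi$ after $s$ and put $P_\Pi^s=P(k_1,y_1)\cdots P(k_n,y_n)$, where $k_t=\Pi(y_1\cdots y_{t-1})$. If the initial distribution is $x$, then $s$ has probability $|xP^s_\Pi|$, and the posterior distribution at epoch $n+1$ is $x^{n+1}=xP_\Pi^s/|xP_\Pi^s|$. Let $V(n,\Pi)$ be the column vector, indexed by the initial state, of expected total returns in the first $n$ epochs. Put $U(n,\Pi)=n^{-1}\sum_{l=1}^nV(l,\Pi)$.

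Call $\Pi$ *$\epsilon$-optimal* at $x$ if

$$\liminf_{n\to\infty}\,x\{U(n,\Pi)-U(n,\Delta)\}\ge-\epsilon\quad\text{for every }\Delta\in Z, \tag{1}$$

and *Veinott-optimal* at $x$ if this holds with $\epsilon=0$. Here $\epsilon$ bounds a total loss, not a loss per epoch.

A Veinott-optimal policy need not exist. Take two states, one signal and three decisions $a,b,d$. Under $a$, state 2 is entered with probability $1/6$ from state 1 and $2/3$ from state 2. Under $b$ and $d$ it is entered with probability $2/3$ from either state. The returns are $r(a)=(\frac12,-1)$, $r(b)=(3,-3)$ and $r(d)=(0,0)$. Describe a distribution by $z=3x_2-1$ and start at $z_1=\frac12$. Decision $a$ halves $z$, and the other two move it to 1. The expected returns are $-z/2$, $1-2z$ and $0$. Thus $xV(n,\Pi)$ equals $z_{n+1}-\frac12$, less a charge $z$ for each use of $b$ and a charge $1-z$ for each use of $d$.

Using $a$ forever gives $-\frac12$ in the limit. Any other policy pays a positive charge when it first departs from $a$. So every policy has $\limsup xV(n,\Pi)<\frac12$. But using $a$ for $m$ epochs, then $b$ once, and then $d$ forever gives $\frac12-2^{-m-1}$. Every policy is therefore overtaken by another, and by a positive margin.

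We next recall the discounted approach. For $0<c<1$, let $v_c^\Pi$ be the vector of expected discounted returns and put $v_c(x)=\max_\Pi xv_c^\Pi$. Let $Q_kf(x)$ be the expectation of $f$ at the next posterior when decision $k$ is made at $x$. The operator $Q_k$ preserves continuity, and $v_c(x)=\max_k\{xr(k)+cQ_kv_c(x)\}$. For observed states, Blackwell [1] showed that $v_c=g/(1-c)+w+o(1)$ as $c\to1$. The argument of [5] starts from this expansion.

For hidden states, the general theory concerns the first term. Rosenberg, Solan and Vieille [11] proved that $(1-c)v_c$ converges and that one policy is within $\epsilon$ *per epoch* of the optimum for all long horizons and all $c$ near 1. Refinements appear in [14] and [2]. Platzman [10] gave reachability and detectability conditions under which the equation

$$g+h(x)=\max_k\{xr(k)+Q_kh(x)\} \tag{2}$$

has a bounded solution. Other sufficient conditions are found in [6], [8] and [4], and [9] is a survey. A bounded solution gives a policy whose total shortfall is bounded, but not necessarily small. The theory of sensitive criteria on general state spaces [7] uses recurrence or density assumptions that the posterior process need not satisfy. We know of no earlier general existence theorem for (1) with hidden states.

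We use two conditions, neither of which involves the returns. Call a nonempty set of states *closed* if no decision can lead out of it.

(C) *From every state, every policy reaches every closed set with positive probability.*

For observed states, this is weak communication. For the second condition, suppose that the system starts in $i$ and that an observer guesses that it started in $j$. Call the guess *pending* after $n$ signals if it is compatible with those signals but assigns probability zero to the true current state. The probability of this event is

$$\rho_n(i,j,\Pi)=\sum\big\{(P_\Pi^s)_{il}:\ |s|=n,\ \ e_jP^s_\Pi\ne0,\ \ (P^s_\Pi)_{jl}=0\big\},$$

the sum being over pairs $(s,l)$.

(D) *For all $i$, $j$ and $\Pi$, $\rho_n(i,j,\Pi)\to0$ as $n\to\infty$.*

Our main result is

THEOREM 1. (a) *If* (C) *and* (D) *hold, there is a number $K$ such that*

$$|v_c(x)-v_c(x')|\le K|x-x'|\quad\text{for all }c<1\text{ and }x,x'\in X. \tag{3}$$

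*In any problem satisfying* (3), *there are a number $g$ and a Lipschitz function $w$ on $X$ with the following properties.*

(b) *As $c\to1$, $v_c(x)=g/(1-c)+w(x)+o(1)$, uniformly in $x$. As $n\to\infty$, $\max_\Delta xU(n,\Delta)=\frac12(n+1)g+w(x)+o(1)$ for each $x$.*

(c) *For each $x$ and $\epsilon>0$ there is a policy $\Pi$ such that*

$$xU(n,\Pi)\ge\max_\Delta xU(n,\Delta)-\epsilon\quad\text{and}\quad xv_c^\Pi\ge v_c(x)-\epsilon$$

*for all large $n$ and all $c$ near 1. In particular, $\Pi$ is $\epsilon$-optimal at $x$.*

(d) *A policy $\Pi$ is Veinott-optimal at $x$ if and only if the posteriors it generates from $x$ satisfy*

$$xV(n,\Pi)+Ew(x^{n+1})=w(x)+ng\ \text{ for every }n,\qquad \lim_{n\to\infty}n^{-1}\sum_{l=1}^nEw(x^{l+1})=0.$$

A randomized policy is a mixture of policies in $Z$, so admitting such policies does not change the maxima in (b) and (c). Part (d) is the condition of [5], with posteriors in place of states.

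Two simple tests give the hypotheses. In both, $m$ is a fixed integer, and a pending guess is resolved within $m$ further epochs with probability bounded away from zero.

First, (D) holds if, from every state and under every policy, there is positive probability of a string $s$ of length $m$ for which all nonzero rows of $P_\Pi^s$ have the same support. This is a detectability condition of Platzman's type, and it covers complete observation.

Second, both (C) and (D) hold if, for all $i$, $j$ and $\Pi$, rows $i$ and $j$ of some $P_\Pi^s$ with $|s|=m$ have a positive entry in the same column. Suppose, as is usual, that the law of the signal depends only on the decision and the new state. Then it is enough that any two rows of each transition matrix overlap, and nothing need be assumed about the signals. This includes all problems with positive transition matrices.

The second theorem marks the limits of the first.

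THEOREM 2. (a) *There is a two-state problem satisfying* (C) *and* (D) *that has no Veinott-optimal policy at some $x$.*

(b) *There is a four-state problem satisfying* (C), *with a linear solution of* (2), *in which $v_c(x)$ is bounded but has no limit as $c\to1$, for some $x$. The same failure of convergence occurs in a four-state problem satisfying* (D).

(c) *There is an eight-state problem satisfying* (C) *in which $v_c$ converges uniformly, but at some $x$ no policy is $\epsilon$-optimal for any $\epsilon<1$.*

Part (a) was proved above. Part (b) shows that Blackwell's expansion, which needs no assumption on chain structure when states are observed, does not follow from (D) alone. Part (c) shows that (3) cannot be relaxed to equicontinuity.

Theorem 1 is proved in Section 2, and the rest of Theorem 2 in Section 3. Several ideas are borrowed. The accounting of losses is that of [5], and the use of return vectors goes back to Sondik [12]. Limits of discounted occupation measures were used to identify a vanishing-discount limit by Davini, Fathi, Iturriaga and Zavidovique [3]. Venel and Ziliotto [14] used the plan of approaching an invariant measure and then imitating a policy attached to it. The examples in Section 3 adapt the run-length mechanism of a two-person game of Ziliotto [15].

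**2. The proof.** Lemmas 1 and 2 give part (a). The main obstacle to the other parts is that imitating the policy of a posterior at distance $\eta$ may cost $n\eta$ in $n$ epochs. This is harmless for average returns and ruinous for total returns. Lemma 3 leads to policies that can be imitated at a cost of order $\eta$ over all time. Lemma 4 bounds what any policy can earn. Lemma 5 shows how to reach, at small loss, a posterior from which imitation nearly attains that bound.

A guess that ceases to be pending never becomes pending again. Hence $\rho_n(i,j,\Pi)$ is nonincreasing in $n$. It is also continuous in $\Pi$. By Dini's theorem, (D) implies

$$\rho_n:=\max_{i,j,\Pi}\rho_n(i,j,\Pi)\to0.$$

For Lemmas 1 and 2 we may suppose that $0\le r\le1$. Let $M_c=\max_iv_c(e_i)$, and define the nonnegative vector $d^\Pi=M_c\mathbf 1-v_c^\Pi$. For any row vector $x\ge0$ put

$$u_c(x)=\min_\Pi xd^\Pi.$$

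The function $u_c$ is nonnegative, nondecreasing and positively homogeneous. On $X$ it equals $M_c-v_c$, and it vanishes at some vertex. Separating the first $n$ epochs gives

$$d^\Pi=b^\Pi+c^n\sum_{|s|=n}P_\Pi^sd^{\Pi_s}, \tag{4}$$

where $b^\Pi$ depends only on the decisions in those epochs. Each entry of $b^\Pi$ is a difference of two numbers in $[0,n]$, so $\|b^\Pi\|\le n$. The continuations can be chosen independently of one another, and therefore

$$u_c(x)=\min_\Pi\Big\{xb^\Pi+c^n\sum_{|s|=n}u_c(xP_\Pi^s)\Big\}. \tag{5}$$

Let $S_c=\max_Xu_c$, and let $\Lambda_c$ be the least number such that $u_c(x+z)\le u_c(x)+\Lambda_c|z|$ for all $x,z\ge0$. Both are at most $1/(1-c)$. Since $u_c$ is nondecreasing, $\Lambda_c$ is a Lipschitz constant for it.

LEMMA 1. *If* (D) *holds, there is a number $A$ such that $\Lambda_c\le A(1+S_c)$ for all $c$.*

PROOF. Fix $n$ with $N\rho_n\le\frac12$. Let $\theta$ be the least positive value of $p(j,y:i,k)$. Take $x\ge0$, a state $i$ and a number $t>0$. Let $\Pi$ attain the minimum in (5) at $x$, and write $P^s$ for $P^s_\Pi$. Then

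$$u_c(x+te_i)-u_c(x)\le tn+\sum_{|s|=n}\big\{u_c(xP^s+te_iP^s)-u_c(xP^s)\big\}. \tag{6}$$

If $xP^s=0$, the term in braces is at most $tS_c$.

Otherwise, choose $j$ to maximize $x_j$ among the states for which $e_jP^s\neq0$. Then $x_j>0$ and $|xP^s|\le Nx_j$. Write $e_iP^s=z_s'+z_s''$, where $z'_s$ is the part lying on the support of $e_jP^s$. Positive entries of $P^s$ are at least $\theta^n$, so

$$z'_s\le\theta^{-n}e_jP^s\le(\theta^nx_j)^{-1}xP^s.$$

By monotonicity and homogeneity, the term in braces is at most

$$t(\theta^nx_j)^{-1}u_c(xP^s)+t\Lambda_c|z_s''|\le tN\theta^{-n}S_c+t\Lambda_c|z''_s|.$$

Although $j$ depends on $s$, we have $\sum_s|z_s''|\le\sum_j\rho_n(i,j,\Pi)\le\frac12$. Thus the right side of (6) is at most $t(n+|Y|^nN\theta^{-n}S_c+\frac12\Lambda_c)$. Adding the coordinates of a general increment one at a time, we obtain

$$\Lambda_c\le n+|Y|^nN\theta^{-n}S_c+\tfrac12\Lambda_c. \qquad\square$$

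LEMMA 2. *If* (C) *and* (D) *hold, then $S_c$ is bounded in $c$.*

PROOF. Suppose that $S_c\to\infty$ along a sequence, on which necessarily $c\to1$. By Lemma 1, we may pass to a subsequence on which $u_c/S_c$ converges uniformly on $X$. Extend the limit $f$ by homogeneity. Then $f$ is nondecreasing, and

$$0\le f(x)\le|x|,\qquad\max_Xf=1,\qquad f(x+z)\le f(x)+2A|z|. \tag{7}$$

Dividing (5) by $S_c$, with $n=1$, gives $f(x)\le\sum_yf(xP(k,y))$ for every $k$. Call $x\geq0$ *full* if $f(x)=|x|$. If $x$ is full, it follows that every $xP(k,y)$ is full. Hence the set $R$ of states having positive mass under some full vector is closed.

We may also suppose that one state $j$ has $u_c(e_j)=0$ throughout the subsequence, and that the policies attaining this value converge to a policy $\Pi$. For those policies (4) gives $c^n\sum_{|s|=n}u_c(e_jP^s)\le n$. Therefore $f(e_jP_\Pi^s)=0$ for every string $s$.

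By (C), there are a string $s_0$ and a state $l\in R$ with $(P_\Pi^{s_0})_{jl}>0$. Put $\Delta=\Pi_{s_0}$. By monotonicity, $f(e_lP_\Delta^s)=0$ for every $s$. Choose a full distribution $x$ with $x_l>0$.

Consider the strings $s$ of length $n$ with $e_lP^s_\Delta\ne0$. Write $xP^s_\Delta=z'_s+z''_s$, where $z_s'$ is the part lying on the support of $e_lP_\Delta^s$. Then $f(z'_s)=0$. Since $xP_\Delta^s$ is full, (7) gives

$$|xP_\Delta^s|=f(xP^s_\Delta)\le2A|z_s''|.$$

Summed over these strings, the left side is at least $x_l$, while the right side is $2A\sum_ix_i\rho_n(i,l,\Delta)\le2A\rho_n$. This is impossible for large $n$. $\square$

From now on we assume only (3). By the Arzelà–Ascoli theorem, there is a sequence $c\to1$ along which $v_c-v_c(e_1)$ converges uniformly to a function $h$ and $(1-c)v_c(e_1)$ converges to a number $g$. These satisfy (2). Subtract $g$ from every return. This preserves (3) and reduces (b), (c) and (d) to the case $g=0$.

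The discounted optimality operator now maps $h-\min h$ below itself and $h-\max h$ above itself. Its fixed point $v_c$ lies between these two functions, so $\|v_c\|\le2K$. Put $B=4K$.

LEMMA 3. *For each $c$ and $x$ there is a policy $\Pi$ with $xv_c^\Pi=v_c(x)$ and $\|v_c^{\Pi_s}\|\le B$ for every string $s$.*

PROOF. Regard $v_c$ as the support function of the compact set $\mathcal V=\{v_c^\Pi:\Pi\in Z\}$. It is convex and homogeneous, so it is differentiable at a dense set of strictly positive distributions. At such a point $x$ only one vector $\alpha\in\mathcal V$ is optimal, namely the gradient. By (3), $|\alpha_i-\alpha_j|\le2K$ for all $i,j$. Since $|x\alpha|\le2K$, we have $\|\alpha\|\le B$. Let $\mathcal A\subset\mathcal V$ be the closure of the set of these gradients. By continuity, every nonnegative row vector has an optimal vector in $\mathcal A$.

Let $\alpha$ be the gradient at $x$, and let $k$ be an optimal first decision there. For each $y$, choose $\alpha^y\in\mathcal A$ optimal at $xP(k,y)$. The vector $r(k)+c\sum_yP(k,y)\alpha^y$ belongs to $\mathcal V$ and is optimal at $x$. By uniqueness,

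$$\alpha=r(k)+c\sum_yP(k,y)\alpha^y. \tag{8}$$

By compactness, every $\alpha\in\mathcal A$ has a representation (8) with all $\alpha^y\in\mathcal A$.

Now start from a vector in $\mathcal A$ that is optimal at the given $x$, and apply (8) repeatedly. This assigns a decision $\Pi(s)$ and a vector $\alpha^s\in\mathcal A$ to every string $s$. Since $c<1$ and $\mathcal A$ is bounded, $v_c^{\Pi_s}=\alpha^s$. $\square$

Call a policy *steady* if $\|V(n,\Pi)\|\le2B$ for all $n$. This bound holds at every initial state, including those that a given posterior excludes.

Fix any function $w$ that is a uniform limit of $v_c$ along a sequence $c\to1$. It has Lipschitz constant $K$ and solves (2) with $g=0$. Hence the loss

$$\ell(x,k)=w(x)-xr(k)-Q_kw(x)$$

is continuous and nonnegative. Given $x=x^1$ and $\Pi$, put

$$\ell_t=E\ell(x^t,k_t),\qquad L_n=\sum_{t=1}^n\ell_t,\qquad w_t=Ew(x^{t+1}).$$

Summing the definition of $\ell$ gives

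$$xV(n,\Pi)=w(x)-L_n-w_n. \tag{9}$$

LEMMA 4. (a) *If $L_n$ is bounded, then $\liminf n^{-1}\sum_{t=1}^nw_t\ge0$.*

(b) *For every $x$, $\limsup_{n}\max_\Pi xU(n,\Pi)\le w(x)$.*

PROOF. Given $\eta>0$, fix $c$ with $\|v_c-w\|\le\eta$ and an integer $m\ge1/(1-c)$. For every $x$ and $k$,

$$xr(k)\le v_c(x)-Q_kv_c(x)+(1-c)Q_kv_c(x).$$

Summation yields $xV(n,\Pi)\le2B+(1-c)\sum_{t=1}^n(w_t+\eta)$. By (9), the left side is at least $-2B-L_n$. Therefore

$$-\sum_{t=1}^nw_t\le n\eta+m(L_n+4B). \tag{10}$$

Since $\eta$ is arbitrary, this proves (a).

For (b), take $n>m$ and apply (10) with $n-m$ in place of $n$. Each of the last $m$ terms $-w_t$ is at most $B$, and $\sum_{t=1}^nL_t\ge mL_{n-m}$. Hence, for every $\Pi$,

$$n\{xU(n,\Pi)-w(x)\}=-\sum_{t=1}^nL_t-\sum_{t=1}^nw_t\le n\eta+5mB.\qquad\square$$

Let $\Gamma$ be the set of distributions $x$ for which some steady policy $\Pi$ has $xU(n,\Pi)\to w(x)$.

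LEMMA 5. *The set $\Gamma$ is not empty. For each $x$ and $\eta>0$ there are a policy and an integer $m$ such that $L_m\le\eta$ and, with probability at least $1-\eta$, one of $x^1,\dots,x^{m+1}$ is at distance less than $\eta$ from $\Gamma$.*

PROOF. Consider the Markov chain on the compact space $X\times Z$ that moves from $(x,\Pi)$ to

$$\big(xP(k,y)/|xP(k,y)|,\ \Pi_y\big)$$

with probability $|xP(k,y)|$, where $k$ is the first decision of $\Pi$. Its transition operator $\mathbf Q$ preserves continuity. Both $w$ and $\ell$ may be viewed as continuous functions on $X\times Z$.

Let $c$ run through the sequence defining $w$. Let $\Pi^c$ be the policy that Lemma 3 gives at $x$, and put

$$\mu_c=(1-c)\sum_{t=0}^\infty c^t\,\mathbf Q^t\big((x,\Pi^c),\cdot\big).$$

Pass to a subsequence on which $\mu_c$ converges weakly to a probability measure $\mu$. Since $\mu_c(\mathbf QF)-\mu_c(F)\to0$ for every continuous $F$, the measure $\mu$ is invariant.

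We first show that $\mu$-almost every policy is steady. By Lemma 3, the discounted return of any continuation of $\Pi^c$ over its first $n$ epochs has norm at most $2B$. For fixed $n$ there are only finitely many ways to choose the decisions in those epochs. Thus the open set $\{\|V(n,\Pi)\|>2B\}$ has $\mu_c$-measure zero for $c$ near 1, and so it has $\mu$-measure zero.

Next, (9) and summation by parts give, under $\Pi^c$,

$$w(x)-v_c(x)=\sum_{t=1}^\infty c^{t-1}\ell_t+\mu_c(\mathbf Qw). \tag{11}$$

The left side tends to zero. The series equals $\mu_c(\ell)/(1-c)$ and is bounded, so $\mu(\ell)=0$. By invariance, $\mu$-almost every pair $(x',\Pi')$ has $L_n=0$ for all $n$.

By the ergodic theorem, $n^{-1}\sum_{t=1}^n\mathbf Q^tw$ converges $\mu$-almost everywhere to a function $\bar w$ with $\mu(\bar w)=\mu(w)$. Lemma 4(a) gives $\bar w\ge0$ almost everywhere. So the last term in (11) tends to $\mu(w)\ge0$, while the series is nonnegative. It follows that

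$$\bar w=0\ \ \mu\text{-almost everywhere},\qquad\sum_{t=1}^\infty c^{t-1}\ell_t\to0. \tag{12}$$

By (9), almost every pair $(x',\Pi')$ has $x'\in\Gamma$. In particular, $\Gamma$ is not empty.

Let $O$ be the open $\eta$-neighborhood of $\Gamma$. Then $\mu(O\times Z)=1$, and so $\mu_c(O\times Z)\to1$. Let $T$ be the least $t\ge0$ with $x^{t+1}\in O$ under $\Pi^c$, or $\infty$ if there is none. Since $\mu_c(O\times Z)\le Ec^T$, we have $Ec^T\to1$. Take $m=\lceil1/(1-c)\rceil$, so that $c^m\to e^{-1}$. Then

$$\Pr(T>m)\le\frac{1-Ec^T}{1-c^m}\to0,\qquad L_m\le c^{-m}\sum_{t=1}^\infty c^{t-1}\ell_t\to0.$$

The policy $\Pi^c$ therefore has the required properties when $c$ is far enough along the subsequence. $\square$

PROOF OF THEOREM 1. Part (a) follows from Lemmas 1 and 2.

For the other parts, fix $x$ and $\eta>0$. Follow the policy of Lemma 5 for $\tau=\min(T,m)$ epochs. If $T\le m$, choose $x'\in\Gamma$ within $\eta$ of $x^{\tau+1}$, and continue with a steady policy $\Pi'$ for which $x'U(n,\Pi')\to w(x')$. If $T>m$, continue with any steady policy $\Pi'$. Call the resulting policy $\Pi$.

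The expected return in the first $\tau$ epochs is at least $w(x)-\eta-Ew(x^{\tau+1})$. When $T\le m$, steadiness gives

$$\liminf_n x^{\tau+1}U(n,\Pi')\ge w(x')-2B\eta\ge w(x^{\tau+1})-3B\eta.$$

When $T>m$, the same lower limit is at least $-2B\ge w(x^{\tau+1})-3B$. There are only finitely many histories up to $\tau$, and a fixed delay does not affect the limiting Cesàro means of a bounded sequence. Hence

$$\liminf_{n\to\infty}xU(n,\Pi)\ge w(x)-(1+6B)\eta. \tag{13}$$

The discounted return is an average of the Cesàro returns:

$$xv_c^\Pi=(1-c)^2\sum_{n=1}^\infty nc^{n-1}\,xU(n,\Pi).$$

So the bound (13) also holds for $\liminf_{c\to1}xv_c^\Pi$. Letting $\eta\to0$ gives $\liminf_{c\to1}v_c(x)\ge w(x)$ for every $x$. But $w$ was an arbitrary limit point of the bounded, equicontinuous family $v_c$. Any two limit points therefore dominate each other, and $v_c\to w$ uniformly. Together with (13) and Lemma 4(b), this proves (b) and (c).

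By (13) and Lemma 4(b), a policy $\Pi$ is Veinott-optimal at $x$ if and only if $xU(n,\Pi)\to w(x)$. By (9), this means that

$$n^{-1}\sum_{t=1}^nL_t+n^{-1}\sum_{t=1}^nw_t\to0.$$

If this holds, the nondecreasing sequence $L_n$ has a finite limit $L\ge0$, and the second average tends to $-L$. Lemma 4(a) forces $L=0$. Thus $L_n=0$ for all $n$ and $n^{-1}\sum_{t\le n}w_t\to0$, which are the two conditions in (d). The converse is immediate. $\square$

The policy just constructed may have to make decisions that do not attain the maximum in the optimality equation for $w$. In the example of Section 1, $w=1-z$ for $0\le z\le1$, and $a$ is the only maximizing decision when $0<z<1$. Yet using $a$ forever falls short of $w$ by 1. We have not determined whether the policy in (c) can always be taken to depend on the current posterior alone.

**3. The counterexamples.** Both remaining examples concern an item that is good or bad, and a switch that is on or off. A new item is good with probability $\frac12$. There are two decisions.

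The decision *use* turns the switch on, keeps the item and gives no information. It earns 1 if the switch was off, and it costs 1 if the item is bad.

The decision *test* turns the switch off, at a cost of 1 if it was on. A good item fails the test with probability $\frac12$ and a bad item with probability $\frac34$. A failure is signalled, and the item is then replaced by a new one.

Let $x$ describe a new item with the switch off. Let $a_t$ be the probability that the item is used at epoch $t$, and $b_t$ the probability that it is used and is bad. With $\lambda=1-c$,

$$xV(n,\Pi)=a_n-\sum_{t=1}^nb_t,\qquad xv_c^\Pi=\sum_{t=1}^\infty c^{t-1}(\lambda a_t-b_t). \tag{14}$$

Let $H$ be the number of the test at which an item is discarded, and put $\pi_j=\Pr(H>j)$. Let $\beta_j$ be the probability that an item is bad, given that it has survived $j$ tests.

PROOF OF THEOREM 2(b). Every state can be reached from every other, so (C) holds. Equation (2) holds with $g=0$ and $h$ equal to minus the probability that the switch is on. Consequently $\|v_c\|\le1$. Also,

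$$\pi_j=\tfrac12(2^{-j}+4^{-j}),\qquad\beta_j=(2^j+1)^{-1},\qquad EH=\tfrac53.$$

By (14), the discounted problem at $x$ is an observed problem whose state is the number $j$ of tests that the current item has survived. In it, use earns $\lambda-\beta_j$ and leaves $j$ unchanged. That problem has an optimal stationary policy. Such a policy tests until $j$ first reaches some level, and uses the item thereafter. Hence

$$v_c(x)=\sup_j\ \phi_j\,(1-\beta_j/\lambda), \tag{15}$$

where $\phi_j=Ec^{T_j}$ and $T_j$ is the number of tests needed to reach level $j$. Conditioning on the first item gives

$$\phi_j=\frac{c^j\pi_j}{\pi_j+E(1-c^H;\,H\le j)}.$$

Fix $z_0>0$ and let $\lambda=z_02^{-m}$, with $m\to\infty$. If $z=\lambda2^j$ is held fixed, then $\phi_j\to3/(3+10z)$, and the corresponding term of (15) tends to

$$F(z)=\frac{3(z-1)}{z(3+10z)}.$$

Terms with $z\le\frac12$ are not positive. Terms with $z$ large are uniformly small, because $\phi_j$ decreases in $j$. Thus $v_c(x)$ tends to the maximum of $F(z_02^i)$ over integers $i$.

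The function $F$ increases up to $1+\sqrt{1.3}$ and then decreases. For $z_0=1$ the maximum is $F(2)=3/46$. For $z_0=3$ it is $F(3)=2/33$. So $v_c(x)$ has no limit.

For the second assertion, make the two states with the switch on absorbing. Under either decision, let their returns be 0 for a good item and $-1$ for a bad one. Let every transition into either of them emit a signal that names it. The first test following Theorem 1 now gives (D), with $m=1$, and formula (15) is unchanged. $\square$

PROOF OF THEOREM 2(c). Return to the original problem, but let the first failure of each item go unnoticed. An item is now discarded at its second failure. Recording the unnoticed failure doubles the number of states, and (C) still holds. We have $\pi_j=\frac12\{(1+j)2^{-j}+(1+3j)4^{-j}\}$, from which

$$(j+1)2^{-j-1}\le\pi_j\le(j+1)2^{-j},\qquad2^{-j-1}\le\beta_j\le3\cdot2^{-j}. \tag{16}$$

Logarithms below are to base 2. Let $j(n)$ be the least integer with $2^{j(n)}\ge n(\log n)^{1/2}$. An item that has survived $j(n)$ or more tests since it was new is bad with probability at most $3/\{n(\log n)^{1/2}\}$. The expected remaining life of any item is at most four tests. By Wald's identity and (16), the expected number of tests needed to obtain such an item, from any state, is at most

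$$4(1+1/\pi_{j(n)})=O\big(n(\log n)^{-1/2}\big)=o(n). \tag{17}$$

Take $n=\lceil1/\lambda\rceil$, obtain such an item, and use it forever. From any initial distribution, this earns the probability that the switch is initially off, less an amount that tends to zero uniformly as $c\to1$. No policy earns more than that probability. So $v_c$ converges uniformly.

We next show that every policy $\Pi$ satisfies

$$\liminf_{n\to\infty}xU(n,\Pi)\le0. \tag{18}$$

By (14), this is clear if $\sum b_t=\infty$. Suppose that $\sum b_t<\infty$, and fix $A>0$. For large $t$, let $j$ be the least integer with $2^j\ge At\log t$. At most $t$ items have appeared by epoch $t$. So the current one has survived $j$ or more tests with probability at most $t\pi_j\le2/A$. If it has survived fewer, it is bad with probability at least $2^{-j}\ge1/(2At\log t)$. Hence

$$a_t\le2/A+2A\,(t\log t)\,b_t$$

for all large $t$. The partial sums of $\sum_{t\geq2}(a_t-2/A)/(t\log t)$ are therefore bounded above.

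The weights $1/(t\log t)$ decrease and have infinite sum. If $\liminf n^{-1}\sum_{t\le n}a_t$ exceeded $2/A$, summation by parts would make those partial sums tend to $+\infty$. Since $A$ is arbitrary, this lower limit is zero, and (18) follows from (14).

Finally, let $\Pi$ and $\eta>0$ be given. By (18) we can choose $0=n_0<n_1<n_2<\cdots$ such that

$$\limsup_ixU(n_i,\Pi)\le0,\qquad n_{i-1}/n_i\to0,\qquad\sum_{i\geq1}3(\log n_i)^{-1/2}\le\eta.$$

In epochs $n_{i-1}+1,\dots,n_i$, let $\Delta$ use the item if it has survived at least $j(n_i)$ tests, and test it otherwise. Under $\Delta$ we have $\sum b_t\le\eta$. By (17), the expected number of tests up to epoch $n_i$ is $o(n_i)$. Thus (14) gives $\liminf_ixU(n_i,\Delta)\ge1-\eta$, and

$$\liminf_{n\to\infty}x\{U(n,\Pi)-U(n,\Delta)\}\le-1+\eta.$$

Since $\eta$ is arbitrary, $\Pi$ is not $\epsilon$-optimal for any $\epsilon<1$. $\square$
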